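# A Short Proof of Correctness for Regret-Based Federated Causal Discovery with Unknown Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-PERI algorithm of Baldo and Assaad learns a causal graph from clients that are subject to unknown interventions and report only regrets. Their main theorem states that its output converges to the Φ-CPDAG, a refinement of the observational CPDAG. We give a short, self-contained proof by viewing a graph as the set of its adjacencies and arrowheads. The Φ-CPDAG is then the union of the client CPDAGs, and the final regret of a graph vanishes exactly when the graph contains this union. The argument needs no earlier convergence theorem, no decomposition of the score, and no recovery of the observational CPDAG along the way. We also make precise the conventions on the score and the search that the original proof uses, and show that they cannot be dropped.

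## 1 Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence (Verma & Pearl, 1990). Each equivalence class is represented by a completed partially directed acyclic graph (CPDAG), and interventions can reveal further orientations (Hauser & Bühlmann, 2012). Federated causal discovery seeks this information when the data are held by clients who cannot pool them; see Guo et al. (2026) for a survey.

Mian et al. (2022, 2023) introduced the regret-based approach. In their PERI algorithm, all clients have the same DAG. Each reports how much worse a candidate graph scores than its own, and the server minimizes the largest report. Baldo & Assaad (2025), henceforth BA, extended the approach to unknown client-level interventions. Their algorithm, I-PERI, has two phases, and their Theorem 3.3 states that it converges to a graph they call the Φ-CPDAG.

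The only proof of this theorem that we know is BA's. It first argues, from the convergence theorem for PERI, that the first phase recovers the observational CPDAG (their Theorem 3.1). It then treats the second phase by comparing local scores and parent sets at each node. We keep three ideas from that proof: minimal regret forces a masked graph to equal the client's graph, the observational client supplies the skeleton, and edges that do not improve the score stay out.

The simplification comes from the choice of order on graphs. BA regard a directed edge as contained in an undirected one, as in the usual construction of a CPDAG as a union of DAGs (Andersson et al., 1997). We reverse this convention by listing adjacencies and arrowheads separately, a distinction familiar from constraint-based discovery (Spirtes et al., 2000). This paper makes two contributions:

- We prove the correctness of I-PERI for arbitrary DAGs and general interventions from one elementary fact: a set contains each of several sets exactly when it contains their union.
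- We show that the intermediate step of the original proof is unnecessary, and that it can fail: the observational CPDAG need not minimize the first-phase regret.

Section 2 fixes the setting, and Section 3 states the algorithm and the theorem. Section 4 gives examples that explain the conventions, and Section 5 discusses the scope of the result. The proofs are in Appendix A.

## 2 Preliminaries & Problem Setup

**Causal Graphs.** All graphs are partially directed graphs on a fixed finite set $\mathbb V$, with at most one edge between two nodes. We identify a graph with its set of *marks*. An edge $u-v$ contributes the *adjacency* $\{u,v\}$. An edge $u\to v$ contributes that adjacency and the *arrowhead* $(u,v)$. Inclusions and unions always refer to these sets. The skeleton $\operatorname{sk}(H)$ is the set of adjacencies of $H$.

The CPDAG $\mathcal C(G)$ of a DAG $G$ consists of the skeleton of $G$ and the arrowheads shared by all DAGs Markov equivalent to $G$. The proof uses only two facts about it. First, $\operatorname{sk}(G)\subseteq\mathcal C(G)\subseteq G$. Second, the complete undirected graph is a CPDAG, namely that of any complete DAG.

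**Interventions.** Let $G$ be the true DAG. Client $k\in\{1,\dots,K\}$ holds a dataset $\mathbb D^k$ of size $n^k$, generated under an intervention with unknown targets $\Phi^k$. An intervention may change the mechanisms of its targets and delete any of their incoming edges. The client's DAG therefore satisfies $G_{\Phi^k}\subseteq G$. We write $C_k=\mathcal C(G_{\Phi^k})$.

**Assumption 2.1.** Some client is observational, that is, $\Phi^k=\emptyset$ for some $k$.

**Definition 2.1** (Φ-CPDAG; BA, Definition 3.5). The graph $\mathbf\Phi(G)$ is obtained from $\mathcal C(G)$ by adding every arrowhead that occurs in some $C_k$.

Every $C_k$ is contained in $G$, so these arrowheads never conflict. Under Assumption 2.1 one of the $C_k$ is $\mathcal C(G)$, and hence

$$\mathbf\Phi(G)=C_1\cup\dots\cup C_K. \tag{1}$$

**Scores.** A scoring function assigns a value $L(H,\mathbb D)$ to a graph and a dataset. Lower values are better.

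**Definition 2.2** (Consistency). The score $L$ is *consistent* if, for each $k$, with probability tending to one as $n^k\to\infty$,

$$L(H,\mathbb D^k)>L(C_k,\mathbb D^k)\qquad\text{for every graph } H\ne C_k. \tag{2}$$

This is the property that BA state in their Definition 2.2 and apply to masked graphs in both of their convergence proofs. When $H$ ranges over CPDAGs, it is the usual large-sample property of BIC under faithfulness (Chickering, 2002). Masked graphs need not be CPDAGs, so the score must be defined on other graphs too. Any score that satisfies (2) on CPDAGs extends to one that satisfies it on all graphs: give each remaining graph the score of some CPDAG plus a positive penalty.

**Regret-based Search.** The server minimizes a function $R$ of the candidate graph, and the minimizer is usually not unique. BA resolve this by admitting an edge or an orientation only when it improves the regret; see the proof of their Theorem 3.1 and their Section 3.2. We need only a weak form of this rule, namely that the server adds no mark that is idle in the following sense.

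**Definition 2.3** (Idle mark). A mark is *idle* for $R$ if erasing it from a graph never changes the value of $R$. Erasing an adjacency deletes the whole edge, and erasing an arrowhead leaves the edge undirected.

## 3 Correctness of I-PERI

Before scoring a candidate $H$, a client masks it with its own CPDAG $C$. The first phase uses the directed-consensus mask $\mu$, and the second uses the undirected-consensus mask $\nu$.

**Definition 3.1** (Masks and regrets; BA, Definitions 3.1 and 3.3). The masks act on each pair of nodes as follows.

| Row | Edge in $C$ | Edge in $H$ | Edge in $\mu(H,C)$ | Edge in $\nu(H,C)$ |
|---|---|---|---|---|
| 1 | none | any or none | none | none |
| 2 | any | none | none | none |
| 3 | $u-v$ | $u-v$ | $u-v$ | $u-v$ |
| 4 | $u-v$ | $u\to v$ | $u\to v$ | $u-v$ |
| 5 | $u\to v$ | $u-v$ | $u\to v$ | $u-v$ |
| 6 | $u\to v$ | $u\to v$ | $u\to v$ | $u\to v$ |
| 7 | $u\to v$ | $u\leftarrow v$ | none | none |

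For $m\in\{\mu,\nu\}$, the worst-case regret is

$$R^m(H)=\max_k\Big[L\big(m(H,C_k),\mathbb D^k\big)-L\big(C_k,\mathbb D^k\big)\Big].$$

### 3.1 Federated Skeleton

The first phase returns a graph $\hat G_1$ such that $R^\mu(\hat G_1)\le R^\mu(H)$ for every CPDAG $H$, and such that no adjacency of $\hat G_1$ is idle for $R^\mu$.

Such a graph always exists: take a minimizing CPDAG and erase any idle adjacencies. We allow, but do not require, $\hat G_1$ to be a CPDAG; Example 4.2 explains why. All we need from this phase is the true skeleton with no arrowheads beyond those of $\mathcal C(G)$.

**Lemma 3.1.** *If Assumption 2.1 holds and (2) holds for every client, then $\operatorname{sk}(G)\subseteq\hat G_1\subseteq\mathcal C(G)$.*

### 3.2 Orientation Refinement

The second phase minimizes $R^\nu$ over the graphs obtained from $\hat G_1$ by orienting some of its undirected edges. It returns a minimizer $\hat G$ in which no added arrowhead is idle for $R^\nu$. Again, one always exists, since idle additions can be erased from any minimizer. The graph $\hat G$ is the output of I-PERI.

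**Theorem 3.2** (Correctness of I-PERI; BA, Theorem 3.3). *Let $G$ be any causal DAG, and let the $K$ clients be subject to arbitrary unknown interventions. Suppose that each client $k$ knows $C_k$, that $L$ is consistent, and that Assumption 2.1 holds. Then the output $\hat G$ of I-PERI satisfies*

$$\Pr\big(\hat G=\mathbf\Phi(G)\big)\longrightarrow 1\qquad\text{as } n^1,\dots,n^K\to\infty .$$

*More precisely, $\hat G=\mathbf\Phi(G)$ whenever (2) holds for every client.*

## 4 Examples

The examples below are not used in the proof. They show why the conventions above are needed. Client 1 is always observational.

**Example 4.1** (Idle marks must be excluded). Let $G$ have two nodes and no edge. Every mask is empty, so every graph has regret zero in both phases. Minimization alone may therefore return an edge, although $\mathbf\Phi(G)$ is empty.

**Example 4.2** (The first phase need not recover $\mathcal C(G)$). Let $G$ consist of $a\to b\to d$ and $a\to c\to d$, and let client 2 lose the edge $c\to d$. Then $C_2$ is the undirected path $c-a-b-d$.

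Assume (2). The minimum of $R^\mu$ is zero, attained by the complete undirected graph. By Definition 3.1, a graph of regret zero has all four adjacencies of $G$ and leaves the three edges of $C_2$ undirected. But a DAG on a chordless four-cycle has a v-structure at any sink, so its CPDAG has at least two directed edges. Hence every CPDAG that minimizes $R^\mu$ has a chord.

In particular, $\mathcal C(G)$ is not a minimizer, so BA's Theorem 3.1 fails for exact minimization under (2). Moreover, the second phase cannot delete a chord. For the main theorem to hold here, the first phase must leave the idle chord out, even though the resulting graph is not a CPDAG.

**Example 4.3** (Consistency on CPDAGs alone is not enough). Let $G$ be the complete DAG with order $a,b,c,d$, and let client 2 keep only $a\to c$, $b\to c$ and $c\to d$. Then $C_1$ is undirected and $C_2=G_{\Phi^2}$, so $\mathbf\Phi(G)$ has exactly these three arrowheads.

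Take faithful Gaussian data. Score a graph by the BIC of a DAG that orients its remaining edges without creating a v-structure, or by $+\infty$ if there is no such DAG. This score is consistent on CPDAGs. Let $H$ be $\mathbf\Phi(G)$ with $c-d$ left undirected. Then $\nu(H,C_1)=C_1$, and the only admissible orientation of $\nu(H,C_2)$ is $G_{\Phi^2}$. Thus $R^\nu(H)=0$, and the second phase can stop at $H\neq\mathbf\Phi(G)$ even when it starts from $\mathcal C(G)$.

## 5 Discussion and Conclusion

When graphs are ordered by their marks, the Φ-CPDAG is the least graph whose second-phase regret is zero. The first phase only has to provide a starting point below it with the same skeleton. The proof treats structural and parametric interventions alike. It requires neither independence between clients nor any relation among their sample sizes.

BA describe the score on masked graphs and the treatment of ties informally. Theorem 3.2 is their theorem with these two points made precise, and Section 4 shows that looser readings make the statement false.

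Like the original proof, ours assumes that each phase attains the optimal regret. It does not show that a particular greedy implementation does so, and Definition 2.2 alone cannot imply this. For example, the score equal to $0$ at $C_k$ and $1$ elsewhere satisfies (2), yet no single insertion into the empty graph lowers the regret when $G$ has at least two edges. Guarantees for greedy search would require further assumptions on the score.

## Appendix A: Proofs

Suppose that (2) holds for every client. Then $R^m(H)\ge0$, with equality exactly when $m(H,C_k)=C_k$ for all $k$. In Definition 3.1, the mask $\mu$ agrees with $C$ exactly in rows 1, 3, 5 and 6. The mask $\nu$ agrees with $C$ exactly in rows 1, 3, 4 and 6. Therefore

$$R^\mu(H)=0\iff\text{each edge of each } C_k \text{ occurs in } H\text{, unchanged or undirected,} \tag{3}$$

and, using (1),

$$R^\nu(H)=0\iff C_k\subseteq H\text{ for all }k\iff\mathbf\Phi(G)\subseteq H. \tag{4}$$

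**Proof of Lemma 3.1.** The complete undirected graph is a CPDAG, and it has regret zero by (3). Hence $R^\mu(\hat G_1)=0$. By (3), applied to the observational client, each edge of $\mathcal C(G)$ occurs in $\hat G_1$, unchanged or undirected.

A pair of nodes that is nonadjacent in $G$ is nonadjacent in every $C_k$. By row 1, the corresponding adjacency is idle, so it does not belong to $\hat G_1$. Thus $\operatorname{sk}(G)\subseteq\hat G_1\subseteq\mathcal C(G)$. ∎

**Proof of Theorem 3.2.** By consistency and a union bound, (2) holds for all $K$ clients with probability tending to one. We work on this event.

By Lemma 3.1, $\hat G_1$ is contained in $\mathbf\Phi(G)$ and has the same skeleton. So $\mathbf\Phi(G)$ is a candidate in the second phase, and it has regret zero by (4). The minimizer $\hat G$ then also has regret zero, and (4) gives $\mathbf\Phi(G)\subseteq\hat G$.

These two graphs have the same skeleton, so it remains to check that an undirected edge $u-v$ of $\mathbf\Phi(G)$ is undirected in $\hat G$. Since $\hat G_1$ and all the $C_k$ are contained in $\mathbf\Phi(G)$, this edge is undirected in $\hat G_1$, and undirected or absent in every $C_k$. By rows 1, 3 and 4, no mask $\nu(\cdot,C_k)$ depends on its orientation. Both of its possible arrowheads are therefore idle, and the second phase adds neither. Hence $\hat G=\mathbf\Phi(G)$. ∎
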